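# Adapting to Online Label Shift with Unknown Recurring Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier deployed on a data stream often meets changing class proportions and receives no labels. For this problem, Bai et al. (2022) proved a dynamic regret bound of $O(V_T^{1/3}T^{2/3}+\sqrt T)$, where $V_T$ is the total variation of the class priors. This rate is the bias–noise trade-off of the best sliding window. We show that, under the same assumptions, the sliding window can be replaced by the best of *all* time-invariant weighted averages. One polynomial-time algorithm, told nothing about the shift, has dynamic regret
$$O\Big(\inf_\phi\big\{V_T(\phi)+T\|\phi\|_2\big\}\Big)+T^{1/2+o(1)}.$$
Here $\phi$ ranges over probability vectors on the lags, and $V_T(\phi)$ is the total distance between the priors and their $\phi$-averages. The algorithm also retains the earlier bound without any logarithmic loss. On the two periodic shifts simulated by Bai et al., the guarantee improves from $T^{5/6}$ to $T^{2/3}$ and $T^{3/5}$. Lower bounds show that the algorithm is nearly minimax optimal for every budget on $V_T(\phi)$, and that no algorithm can extend the guarantee to signed weights.

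## 1 Introduction

Learned models are often used long after their training data were collected. Over such periods the class frequencies change, and labels that would reveal the change are rarely available. Much of this change recurs. The diagnoses seen by a hospital, for example, follow daily, weekly and yearly cycles, and those cycles themselves drift. The observations that say most about the present may therefore lie far in the past.

Online label shift models this situation by letting the class prior $\mu_t$ move while the class-conditional distributions stay fixed [1]. Bai et al. [2] introduced the algorithm ATLAS. Their main theorem bounds its expected dynamic regret by
$$O\big(V_T^{1/3}T^{2/3}+\sqrt T\big),\qquad V_T=\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|_1 .$$
Baby et al. [3] obtained this rate, up to logarithms, for reweighted classifiers without convexity, and showed that the exponents are optimal. Qian et al. [4] treated higher-order differences. All these measures compare neighboring rounds. If the prior alternates between two values, the resulting bounds are linear in $T$.

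A better rate therefore requires a smaller measure of non-stationarity. We compare each prior with an arbitrary weighted average of the others, and give an algorithm, PRISM, that competes with the best weights in hindsight. The weights may sit on any set of lags, including lags that point to the future. One consequence is that, for every unknown period $L$, the regret is
$$O\Big(\big(V_T^{(L)}\big)^{1/3}T^{2/3}+\sqrt{LT}\Big)+T^{1/2+o(1)},\qquad V_T^{(L)}=\sum_{t=L+1}^T\|\mu_t-\mu_{t-L}\|_1 .$$
When several lags have small variation, the algorithm exploits them jointly. The guarantees hold both in expectation and with high probability.

**Technical Contribution.** First, we replace the usual piecewise-constant comparator by a weighted average of time-shifted optimal models. Its excess risk is controlled by $V_T(\phi)$, and its spectrum by $\|\phi\|_2$. Second, we remove the logarithmic price of searching for that spectrum. We show that a few self-convolutions of $\phi$ either spread it by a factor of $\ln T$, or produce weights whose spectrum is captured by short arithmetic progressions. There are only polynomially many such progressions. Third, we express the minimax regret under any finite family of variation budgets through a count of frequencies.

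## 2 Problem Formulation

**Problem Setup.** There are $K$ classes and $T\ge3$ rounds. In round $t$, the learner picks a model $w_t$ from a compact convex set $\mathcal W\subset\mathbb R^d$ of diameter $\Gamma$. It then receives a nonempty unlabeled sample from a distribution whose class prior is $\mu_t\in\Delta_K$. The priors are fixed in advance, and samples from different rounds are independent. We keep the assumptions of [2].

**Assumption 1.** The class-conditional distributions do not change. The loss is convex in $w$, has absolute value at most $B$, and has gradients of norm at most $G$. The offline data determine the vector of class risks $\mathbf R(w)=(R^1(w),\dots,R^K(w))$ and the confusion matrix $C_{f_0}$ of an initial classifier $f_0$. The smallest singular value of $C_{f_0}$ is $\sigma>0$.

The risk in round $t$ is $R_t(w)=\langle\mu_t,\mathbf R(w)\rangle$. Multiplying the normalized histogram of the predictions of $f_0$ by $C_{f_0}^{-1}$ gives an unbiased estimate $\hat\mu_t$ of $\mu_t$, with $\|\hat\mu_t\|_2\le1/\sigma$ [5]. As in [2], the vector $g_t=\sum_y[\hat\mu_t]_y\nabla R^y(w_t)$ therefore satisfies
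$$\mathbb E[g_t\mid\text{past}]=\nabla R_t(w_t),\qquad \|g_t\|_2\le\hat G:=\sqrt K G/\sigma. \tag{1}$$
We write $D=\hat G\Gamma$.

**Performance Measure.** For $w_t^*\in\arg\min_{\mathcal W}R_t$, the dynamic regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(R_t(w_t)-R_t(w_t^*)\big).$$

**Definition 1 (Filter variation).** A *filter* is a probability vector $\phi$ on $\mathbb Z_N$, for some $T\le N\le2T$. Its variation is
$$V_T(\phi)=\min_{\mu_{T+1},\dots,\mu_N\in\Delta_K}\ \sum_{t=1}^N\Big\|\mu_t-\sum_{j\in\mathbb Z_N}\phi_j\,\mu_{t-j}\Big\|_1,$$
with indices taken modulo $N$. A *sliding window* is the uniform distribution on $\{0,\dots,k-1\}\subseteq\mathbb Z_T$.

The free padding allows $N$ to be a multiple of a period that does not divide $T$.

**Remark 1 (Sliding windows vs. general filters).** The quantities $V_T(\phi)$ and $T\|\phi\|_2$ measure the total bias and the total noise of the estimates $\sum_j\phi_j\hat\mu_{t-j}$. For a sliding window, their sum is at most $(k-1)V_T+T/\sqrt k$. Optimizing $k$ gives the rate of [2]. Our goal is to optimize over all filters.

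## 3 Proposed Approach

We first turn a filter into a comparator sequence. We then give an ensemble that competes with all these comparators, and finally examine its optimality.

### 3.1 From Filters to Comparators

Fix a filter $\phi$ and a padding that attains $V_T(\phi)$. Choose optimal models $w_t^*$ for the padded rounds as well, and extend both sequences to $\mathbb Z$ with period $N$. The cost of shifting the optimal models by $j$ rounds is
$$\varepsilon_j=\sum_{t=1}^T\big(R_t(w^*_{t+j})-R_t(w_t^*)\big)\ge0 .$$
Regard $\phi$ as a distribution on $\{0,\dots,N-1\}\subset\mathbb Z$, and let $\phi^{*h}$ be its $h$-fold convolution.

**Lemma 1.** *For every integer $h\ge1$, we have $\sum_j\phi^{*h}_j\varepsilon_j\le hB\,V_T(\phi)$.*

The proof is in Appendix B. By convexity, the comparator $u_t=\sum_j\phi_jw^*_{t+j}$ has total excess risk at most $BV_T(\phi)$.

**Remark 2 (Freedom to change the filter).** The costs $\varepsilon_j$ are nonnegative. Hence any distribution $\psi$ with $\psi\le c\,\phi^{*h}$ pointwise gives a comparator with excess risk at most $chBV_T(\phi)$. The analysis can thus convolve and condition the filter a bounded number of times to make it easier to learn.

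### 3.2 Adapting to an Unknown Filter

PRISM keeps a pool of frequency sets and runs one base-learner for each. Fix a prime $p\in(3T,6T]$ and let $M=\lceil\ln p\rceil$. The pool consists of the cells of the following partitions of $\mathbb Z_p$, and each cell $P$ has a weight $\pi_P$.

- **Progressions.** Cut $\{0,\dots,p-1\}$ into consecutive blocks of length $M$, the last possibly shorter. For $q=1,\dots,p-1$, multiplying these blocks by $q$ modulo $p$ gives a partition $\mathcal P_q$. Each cell has weight $p^{-2}$.
- **Bands.** The partition $\mathcal P_0$ consists of $P_0=\{0\}$ and the nonempty sets $P_i=\{\omega:2^{i-1}\le|\omega|<2^i\}$ for $i\ge1$. Here $|\omega|$ is the distance from $\omega$ to $p\mathbb Z$. The cell $P_i$ has weight $2^{-i}\sqrt p$.

**Base-algorithm.** All base-learners receive the same feedback $z_t\in\mathbb R^d$ after round $t$. The learner for $P$ uses
$$h_t=\tfrac1{\sqrt p}\Big(\cos\tfrac{2\pi\omega t}p,\ \sin\tfrac{2\pi\omega t}p\Big)_{\omega\in P},\qquad \Sigma_t=I+\sum_{s\le t}h_sh_s^\top,\qquad Z_t=\sum_{s\le t}z_sh_s^\top .$$
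In round $t$, it computes $m_t=Z_{t-1}\Sigma_t^{-1}h_t$ and outputs
$$o_t^P=\alpha_t\frac{\sinh\|m_t\|_2}{\|m_t\|_2}\,m_t,\qquad \alpha_t=\exp\Big(\tfrac12\operatorname{tr}\big(Z_{t-1}\Sigma_t^{-1}Z_{t-1}^\top\big)-\tfrac{(t-1)|P|}{2p}\Big).$$
The output is zero when $m_t=0$.

**Meta-algorithm.** Fix $w_0\in\mathcal W$. The outputs are added and projected:
$$v_t=w_0+\Gamma\sum_P\pi_Po_t^P,\qquad w_t=\Pi_{\mathcal W}[v_t].$$
Let $n_t$ be the unit vector along $v_t-w_t$, or zero if $v_t=w_t$. The feedback is
$$z_t=-\tilde g_t/\hat G,\qquad\text{where }\ \tilde g_t=g_t+\max\{0,-\langle g_t,n_t\rangle\}\,n_t .$$
With rank-one updates of $\Sigma_t^{-1}$, a round takes one gradient, one projection and $O(dT^2\log T)$ elementary operations.

**Theorem 1.** *Under Assumption 1, PRISM satisfies the following for every filter $\phi$.*

1. *Without further conditions,* $\ \mathbb E[\mathrm{Reg}_T]\le BV_T(\phi)+52D\sqrt M\,T\|\phi\|_2$.
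2. *If $\|\phi\|_2^{-2}\le Te^{-\sqrt{\ln T}}$, or if $\phi$ is a sliding window, then for an absolute constant $c_\star\ge1$,*
$$\mathbb E[\mathrm{Reg}_T]\le c_\star\big(BV_T(\phi)+DT\|\phi\|_2\big).$$

*Consequently,*
$$\mathbb E[\mathrm{Reg}_T]\le c_\star\inf_\phi\big\{BV_T(\phi)+DT\|\phi\|_2\big\}+D\,T^{1/2+o(1)}. \tag{2}$$
*Each bound also holds for $\mathrm{Reg}_T$ with probability at least $1-\delta$, after adding $D\sqrt{2T\ln(1/\delta)}$.*

The proof is in Appendix C.1. Particular filters give the following bounds, proved in Appendix C.2.

**Corollary 1.** *PRISM satisfies*
$$\mathbb E[\mathrm{Reg}_T]=O\big((BD^2V_T)^{1/3}T^{2/3}+D\sqrt T\big). \tag{3}$$
*Treating $B$ and $D$ as constants, it also satisfies*
$$\mathbb E[\mathrm{Reg}_T]=O\Big((a-1)V_T+(b-1)V_T^{(L)}+\frac T{\sqrt{ab}}\Big)+T^{1/2+o(1)} \tag{4}$$
*for all positive integers $a\le L\le T$ and $b\le\lceil T/L\rceil$. The main term of (4) can be made $O\big((V_T^{(L)})^{1/3}T^{2/3}+\sqrt{LT}\big)$. If the priors have period $L$, it can be made $O\big((V_TLT)^{1/3}+\sqrt T\big)$.*

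Bound (3) recovers Theorem 2 of [2], including the dependence of its leading term on $K,B,G,\Gamma$ and $\sigma$.

**Remark 3 (The two parts of Theorem 1).** The constant $c_\star$ produced by our proof is extremely large. Part 2 settles the order of the regret, while part 1 is the sharper statement at practical horizons.

**Remark 4 (Non-convex losses).** For a bounded non-convex loss with $\{\mathbf R(w):w\in\mathcal W\}$ compact, one can run PRISM on the convex hull of this set. The class risks are then coordinate functions, and each point of the hull is realized by a randomized model. Theorem 1 applies to the risks of these randomized models with $\hat G=1/\sigma$ and $\Gamma\le2B\sqrt K$. The projection may be expensive in this case.

### 3.3 Optimality of the Guarantee

Fix filters $\phi^1,\dots,\phi^J$ on $\mathbb Z_T$ and positive budgets $V_1,\dots,V_J$. Let $\mathcal M$ be the class of prior sequences with $V_T(\phi^i)\le V_i$ for all $i$. Write $\tilde\phi(\omega)=\sum_j\phi_je^{2\pi\mathrm i\omega j/T}$, and define
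$$\Lambda(\lambda)=\big\{\omega\in\mathbb Z_T:\ \lambda|1-\tilde\phi^i(\omega)|\le V_i\ \text{ for all }i\big\},$$
$$\mathfrak R=\max\big\{\lambda>0:\ \sigma^2\lambda^2\le T|\Lambda(\lambda)|\big\}.$$

**Theorem 2.** *Let $\sigma\in(0,1]$, and treat $B$ and $\sqrt KG\Gamma$ as constants.*

1. *There is a two-class problem satisfying Assumption 1 on which every algorithm has expected regret at least $\frac1{25}\min\{\mathfrak R,\,T/\sqrt{\ln T}\}$ for some sequence in $\mathcal M$.*
2. *PRISM has expected regret $O(J\mathfrak R\ln T)$ on $\mathcal M$.*
3. *If each $\phi^i$ is a point mass, that is, a single lag, then PRISM has expected regret $O(J^2\mathfrak R)+\sigma^{-1}T^{1/2+o(1)}$ on $\mathcal M$.*

The lower bound applies to algorithms that know the filters and the budgets, whereas PRISM knows neither. For a single lag $L$ dividing $T$ and a budget $V\le T$, we have $|\Lambda(\lambda)|\asymp L+T\min\{1,V/\lambda\}$. This gives
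$$\mathfrak R\asymp\sigma^{-2/3}V^{1/3}T^{2/3}+\sqrt{LT}/\sigma,$$
which matches Corollary 1.

The next result shows that (2) needs both a restriction on the weights and a remainder term.

**Theorem 3.** *On the two-class problem with $\sigma=1$, each of the following holds for infinitely many $T$, for a suitable distribution over prior sequences.*

1. *Every algorithm has expected regret $\Omega(T^{7/10})$. However, the infimum of $V_T(\phi)+T\|\phi\|_2$ over signed vectors $\phi$ summing to one has expectation $O(T^{3/5})$.*
2. *Every algorithm has expected regret $\Omega(\sqrt{T\ln T})$. However, the same infimum over filters is $O(\sqrt T\ln^{1/10}T)$.*

Both theorems are proved in Appendix D.

## 4 Illustrations on Periodic Shifts

We evaluate the guarantees analytically on mixtures of two fixed priors. In the Square and Sine shifts of [2], the mixing coefficient has period $L=\Theta(\sqrt T)$, so $V_T=\Theta(\sqrt T)$.

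| Shift | Bound in terms of $V_T$ [2, 3] | PRISM |
|---|---|---|
| Square | $T^{5/6}$ | $T^{2/3}$ |
| Sine | $T^{5/6}$ | $T^{3/5}$ |
| Alternating | $T$ | $\sqrt{T\ln T}$ |

**Square shift.** The last statement of Corollary 1 gives $(V_TLT)^{1/3}=\Theta(T^{2/3})$.

**Sine shift.** The mixing coefficient is $|\sin(\pi t/L)|$. Pad periodically to $N=L\lceil T/L\rceil$. The second differences $\nabla^2\mu_t$ have size $O(1/L)$ at multiples of $L$ and $O(1/L^2)$ elsewhere, so their norms sum to $O(1)$. Take $\phi$ uniform on $\{i+jL:|i|\le a,\ 0\le j<N/L\}$, where $2a<L$. The identity
$$\mu_{t+i}+\mu_{t-i}-2\mu_t=\sum_{|s|<i}(i-|s|)\nabla^2\mu_{t+s}$$
gives $V_T(\phi)=O(a^2)$. Also, $T\|\phi\|_2=O(T^{3/4}/\sqrt a)$. Choosing $a=\lceil T^{3/10}\rceil$ in (2) gives $O(T^{3/5})$.

**Alternating shift.** Pad to an even length and apply part 1 of Theorem 1 to the uniform filter on the even lags.

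The first two rates also improve on the $\sqrt{LT}=\Theta(T^{3/4})$ bound obtained by knowing the period and running a separate learner for each phase.

## 5 Conclusion

We strengthened the dynamic regret guarantee for online label shift from the best sliding window to the best time-invariant weighted average. Up to a remainder of $T^{1/2+o(1)}$, not knowing the weights costs a constant factor.

Several questions remain. PRISM takes nearly quadratic time per round, whereas ATLAS runs only logarithmically many learners. The exact order of the remainder in (2) is open. Finally, like [2, 3], we treat the offline quantities as exact.

## A Related Work and Discussion

**Online label shift.** Bai et al. [2] also proposed ATLAS-ADA, which exploits patterns through hint functions supplied by the user. Its bound has leading term $(V_TG_TT)^{1/3}$, where $G_T$ is the cumulative squared error of the hinted gradients. The hints must be independent of the current sample, so $G_T$ includes the sampling variance. When that variance is bounded away from zero, $G_T=\Omega(T)$ even for perfect hints, and the rate does not improve. Theorem 1 does improve the rate in that regime.

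Our bound does not subsume the hint bound when the sampling noise vanishes. Nor does it subsume the higher-order bounds of [4] on very smooth trends.

**Non-stationary online learning.** Variation budgets go back to Besbes et al. [6], and Lemma 1 takes the place of their piecewise-constant approximation. Huang and Wang [7] adapt the length of a contiguous look-back window. Chen et al. [8] study bandits with exactly periodic rewards.

The closest algorithmic work is that of Zhang et al. [9], who add parameter-free learners over a temporal dictionary, including Fourier features; see also [10]. These works bound regret in terms of the comparator sequence. We use the same architecture. Addition of learners comes from [11], and the surrogate gradient comes from [12]. Our base-learner is a vector-valued variant of Kotłowski's exponential potential method [13].

**Adaptive filtering.** Competing with an unknown convolution filter is a theme initiated by Nemirovski and developed in [14, 15], for estimation in Gaussian noise. Self-convolution and the use of Parseval's identity to control the spectrum of a convolution are standard there. The guarantees in [14] lose a polynomial factor in the normalized norm of the filter. Those in [15] lose logarithmic factors for signals that obey a linear recurrence. We assume no recurrence and measure bias in $\ell_1$, and Theorem 3 shows that signed filters cannot be matched in this sense.

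**Removing the logarithm.** Grouping coefficients into blocks of logarithmic size is the idea behind block thresholding [16]. Our difficulty is to show that a polynomial pool of blocks serves every filter. For this we combine an elementary high-density form of the Balog–Szemerédi–Gowers argument, Ruzsa's covering argument (see [17] for both), and the rectification method of Green and Ruzsa [18].

## B Omitted Proof for Section 3.1

**Proof of Lemma 1.** Adding the nonnegative excess risks of the padded rounds and reindexing gives
$$\varepsilon_j\le\sum_{t\in\mathbb Z_N}\big\langle\mu_t,\mathbf R(w^*_{t+j})-\mathbf R(w_t^*)\big\rangle=\sum_{t\in\mathbb Z_N}\big\langle\mu_{t-j}-\mu_t,\mathbf R(w_t^*)\big\rangle .$$
For a sequence $x$ on $\mathbb Z_N$, write $\|x\|_1=\sum_t\|x_t\|_1$. Averaging over $j\sim\phi^{*h}$ and using $\|\mathbf R(w)\|_\infty\le B$ yields
$$\sum_j\phi_j^{*h}\varepsilon_j\le B\|\phi^{*h}*\mu-\mu\|_1 .$$
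Convolution with a probability vector does not increase $\|\cdot\|_1$. Hence any two probability vectors $\chi,\chi'$ satisfy
$$\|\chi*\chi'*\mu-\mu\|_1\le\|\chi*\mu-\mu\|_1+\|\chi'*\mu-\mu\|_1. \tag{5}$$
Applying (5) repeatedly proves the lemma. ∎

## C Omitted Proofs for Section 3.2

Call a distribution $\psi$ on $\mathbb Z$ *admissible* if its support lies in $2T$ consecutive integers. Write $\hat\psi(\omega)=\sum_j\psi_je^{2\pi\mathrm i\omega j/p}$. Set $n_P=M$ for a progression and $n_P=2^i$ for the band $P_i$. Define
$$Q(\psi)=\min_{0\le q<p}\ \sum_{P\in\mathcal P_q}n_P\max_{\omega\in P}|\hat\psi(\omega)|^2 .$$
Since $\hat\psi(0)=1$, we have $Q(\psi)\ge1$.

### C.1 Proof of Theorem 1

We use three lemmas, proved in Appendix C.3.

**Lemma 2.** *For every admissible $\psi$,*
$$\mathbb E[\mathrm{Reg}_T]\le\sum_j\psi_j\varepsilon_j+21D\sqrt{TQ(\psi)} .$$
*After adding $D\sqrt{2T\ln(1/\delta)}$, the bound holds for $\mathrm{Reg}_T$ with probability at least $1-\delta$.*

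**Lemma 3.** *Let $\psi$ be admissible.*

- *(a) We always have $Q(\psi)\le Mp\|\psi\|_2^2$.*
- *(b) Suppose that, for some $q\not\equiv0$, the set $q\cdot\operatorname{supp}\psi$ lies in at most $p/M$ consecutive residues modulo $p$. Then $Q(\psi)\le6p\|\psi\|_2^2$.*
- *(c) If $\psi$ is a sliding window, then $Q(\psi)\le4p\|\psi\|_2^2$.*

**Lemma 4.** *There is an absolute constant $c$ with the following property. For every filter with $\|\phi\|_2^{-2}\le Te^{-\sqrt{\ln T}}$, there are a positive integer $h\le c$ and an admissible $\psi$ such that*
$$\psi\le c\,\phi^{*h}\qquad\text{and}\qquad Q(\psi)\le c\,T\|\phi\|_2^2 .$$

**Proof of Theorem 1.** The filter $\phi$ is itself admissible. Lemmas 1, 2 and 3(a) with $\psi=\phi$ give part 1, since $p\le6T$ and $21\sqrt6\le52$. Using Lemma 3(c) instead gives part 2 for sliding windows.

For the other case of part 2, take $\psi$ from Lemma 4. Since $\varepsilon_j\ge0$, Lemma 1 gives $\sum_j\psi_j\varepsilon_j\le c^2BV_T(\phi)$. Lemma 2 then bounds the expected regret by
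$$c^2BV_T(\phi)+21\sqrt c\,DT\|\phi\|_2 .$$

Every filter not covered by part 2 satisfies
$$\sqrt M\,T\|\phi\|_2\le\sqrt{MT}\,e^{\sqrt{\ln T}/2}=T^{1/2+o(1)},$$
so parts 1 and 2 together give (2). The distributions $\phi$ and $\psi$ do not depend on the samples, so Lemma 2 also gives the high-probability statements. ∎

### C.2 Proof of Corollary 1

With $N=T$, the cyclic variation at lag 1 is at most $2V_T$. By (5) and convexity of the norm, a window of length $k$ has $V_T(\phi)\le(k-1)V_T$. Part 2 of Theorem 1 with $k=\min\{T,\lceil(DT/(BV_T))^{2/3}\rceil\}$ gives (3).

For (4), take $N=L\lceil T/L\rceil$ and pad by setting $\mu_t=\mu_{t-L}$. Closing each residue class modulo $L$ into a cycle at most doubles its variation, so the cyclic variation at lag $L$ is at most $2V_T^{(L)}$. The cyclic variation at lag 1 is at most $4V_T$, because the original sequence, the padding and the two junctions each contribute at most $V_T$.

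Let $\phi$ be uniform on the $ab$ lags $i+jL$ with $0\le i<a$ and $0\le j<b$. By (5),
$$V_T(\phi)\le2(a-1)V_T+(b-1)V_T^{(L)},$$
and (2) gives (4).

The first special case follows with $a=1$ and $b=\min\{\lceil T/L\rceil,\lceil(T/V_T^{(L)})^{2/3}\rceil\}$. The second follows with $b=\lceil T/L\rceil$ and $a=\min\{L,\lceil(LT/V_T^2)^{1/3}\rceil\}$. In these choices, division by zero is read as $+\infty$. ∎

### C.3 Useful Lemmas in the Analysis of Theorem 1

We begin with the guarantee for one base-learner. It matters that $|P|$ and the logarithm are added rather than multiplied.

**Lemma 5.** *Suppose $\|z_t\|_2\le1$ for all $t$. Then every $U\in\mathbb R^{d\times2|P|}$ satisfies*
$$\sum_{t=1}^T\langle z_t,Uh_t-\pi_Po_t^P\rangle\le\pi_P+\|U\|_F\sqrt{4|P|+8\ln(1+2\|U\|_F/\pi_P)} .$$

**Proof.** Define
$$\Phi_t=\exp\Big(\tfrac12\operatorname{tr}(Z_t\Sigma_t^{-1}Z_t^\top)-\tfrac{t|P|}{2p}\Big),$$
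so that $\Phi_0=1$. Expand $Z_t=Z_{t-1}+z_th_t^\top$ and use $h_t^\top\Sigma_t^{-1}h_t\le\|h_t\|_2^2=|P|/p$. This gives
$$\Phi_t\le\alpha_te^{\langle z_t,m_t\rangle}\le\alpha_t\cosh\|m_t\|_2+\langle z_t,o_t^P\rangle .$$
The second step bounds the exponential by its chord on $[-\|m_t\|_2,\|m_t\|_2]$.

The Sherman–Morrison formula gives $\Sigma_{t-1}^{-1}\succeq\Sigma_t^{-1}+\Sigma_t^{-1}h_th_t^\top\Sigma_t^{-1}$. Therefore
$$\alpha_t\cosh\|m_t\|_2\le\alpha_te^{\|m_t\|_2^2/2}\le\Phi_{t-1}.$$
Summing over $t$ yields $\sum_t\langle z_t,o_t^P\rangle\ge\Phi_T-1$.

For a vector $x=(a_\omega,b_\omega)_{\omega\in P}$, the number $\langle x,h_t\rangle$ is the real part of $p^{-1/2}\sum_\omega(a_\omega-\mathrm ib_\omega)e^{2\pi\mathrm i\omega t/p}$. Parseval's identity thus gives $\sum_{t\le T}h_th_t^\top\preceq I$, so $\Sigma_T\preceq2I$. With $r=\|Z_T\|_F$, the left side of the lemma is at most
$$\pi_P+\|U\|_F\,r-\pi_Pe^{r^2/4-|P|/2}.$$
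If $r^2\le4|P|+8\ln(1+2\|U\|_F/\pi_P)$, the claim follows by dropping the last term. Otherwise the subtracted term is at least $2\|U\|_Fe^{r^2/8}\ge\|U\|_F\,r$, and the expression is at most $\pi_P$. ∎

**Proof of Lemma 2.** Put $u_t=\sum_j\psi_jw^*_{t+j}\in\mathcal W$. By convexity,
$$\mathrm{Reg}_T\le\sum_j\psi_j\varepsilon_j+\underbrace{\sum_t\langle\nabla R_t(w_t)-g_t,w_t-u_t\rangle}_{\text{term (a)}}+\underbrace{\sum_t\langle g_t,w_t-u_t\rangle}_{\text{term (b)}} .$$

*Analysis for term (a).* By (1), this is a sum of martingale differences. Each lies conditionally in an interval of length $2D$. The sum has mean zero, and by the Azuma–Hoeffding inequality it is at most $D\sqrt{2T\ln(1/\delta)}$ with probability at least $1-\delta$.

*Analysis for term (b).* By construction, $\|\tilde g_t\|_2\le\|g_t\|_2$ and $\langle\tilde g_t,v_t-w_t\rangle\ge0$. The projection satisfies $\langle n_t,w_t-u_t\rangle\ge0$. Hence $\|z_t\|_2\le1$, and
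$$\langle g_t,w_t-u_t\rangle\le\langle\tilde g_t,v_t-u_t\rangle=D\Big\langle z_t,\frac{u_t-w_0}\Gamma-\sum_P\pi_Po_t^P\Big\rangle. \tag{6}$$

The indices $t+j$ with $t\in[T]$ and $j\in\operatorname{supp}\psi$ lie in an interval of $p$ consecutive integers. On that interval, expand
$$\frac{w_s^*-w_0}\Gamma=\frac1{\sqrt p}\sum_{\omega\in\mathbb Z_p}x_\omega e^{2\pi\mathrm i\omega s/p},\qquad\sum_\omega\|x_\omega\|_2^2\le p .$$
For $t\in[T]$, the vector $(u_t-w_0)/\Gamma$ has the same expansion with coefficients $\hat\psi(\omega)x_\omega$.

Let $\mathcal P_q$ attain $Q(\psi)$, and write $h_t^P$ for the features of $P$. Taking real parts gives $(u_t-w_0)/\Gamma=\sum_{P\in\mathcal P_q}U_Ph_t^P$, where
$$\|U_P\|_F^2\le\max_{\omega\in P}|\hat\psi(\omega)|^2\sum_{\omega\in P}\|x_\omega\|_2^2\le p .$$
Set $U_P=0$ for all other learners.

The quantity under the square root in Lemma 5 is at most $28n_P$. For a progression this follows from $1+2p^{5/2}\le p^3$. For a band it follows from $|P_i|\le2^i$ and $\ln(1+2^{i+1})\le2^{i+1}$. The weights in the pool sum to at most $3\sqrt p$. Combining (6), Lemma 5 and the Cauchy–Schwarz inequality gives
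$$\text{term (b)}\le D\big(3\sqrt p+\sqrt{28pQ(\psi)}\big)\le21D\sqrt{TQ(\psi)} .\qquad∎$$

**Proof of Lemma 3.** The support of $\psi$ maps injectively into $\mathbb Z_p$. Hence $\sum_\omega|\hat\psi(\omega)|^2=p\|\psi\|_2^2$, which gives (a).

For (b), we can write $\hat\psi(qi)=F(i/p)$, where $F(x)=\sum_{n\in I}a_ne^{2\pi\mathrm inx}$. Here $I$ is an integer interval with $|I|\le p/M$, and $\sum_n a_n^2=\|\psi\|_2^2$. In each block of $\{0,\dots,p-1\}$, pick an index $i$ that maximizes $|F(i/p)|$.

By Cauchy–Schwarz, each of the last two blocks contributes at most $(p/M)\|\psi\|_2^2$. Split the remaining blocks into the odd-numbered and the even-numbered ones. Within either group, the chosen points $i/p$ are $M/p$-separated modulo one. By Lemma 7, each group contributes at most $2(p/M)\|\psi\|_2^2$. Adding these contributions and multiplying by $M$ proves (b).

For (c), a window of length $k$ satisfies $|\hat\psi(\omega)|\le\min\{1,p/(2k|\omega|)\}$. The partition into bands therefore gives
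$$Q(\psi)\le\sum_{i\ge0}\min\{2^i,(p/k)^22^{-i}\}\le4p/k .\qquad∎$$

**Proof of Lemma 4.** If $T$ is below an absolute constant, take $\psi=\phi$ and use Lemma 3(a). We may thus assume that $T$ is large. Put
$$k=\|\phi\|_2^{-2},\qquad\theta=M^{1/20},\qquad k_i=\theta^ik/4 .$$

*Step 1: spreading the filter.* We try to construct distributions $\psi_0,\dots,\psi_{20}$ on $\mathbb Z$ such that
$$\|\psi_i\|_\infty\le1/k_i,\qquad\psi_i\le c_i\,\phi^{*2^i},$$
where $c_0=2$ and $c_{i+1}=16c_i^2$. By Markov's inequality, the set $\{j:\phi_j\le2/k\}$ has $\phi$-mass at least $1/2$. Conditioning $\phi$ on this set gives $\psi_0$.

Given $\psi_i$, define
$$E=\Big\{x:(\psi_i*\psi_i)(x)>\frac1{16k_{i+1}}\Big\},$$
so that $|E|\le16\theta k_i$. If $\psi_i*\psi_i$ has mass at least $1/16$ outside $E$, condition it on the complement of $E$ to obtain $\psi_{i+1}$. Otherwise, stop.

The support of $\psi_i$ is covered by $2^i$ intervals of $2T$ integers each. Suppose we reach $\psi_{20}$, and let $\psi$ be $\psi_{20}$ conditioned on the heaviest of its intervals. Then $\psi\le2^{20}\psi_{20}$ and $\|\psi\|_2^2\le2^{22}/(Mk)$. Lemma 3(a) gives $Q(\psi)\le2^{22}p/k$, as required.

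From now on, assume that the construction stops at some $i<20$.

*Step 2: a set with few differences.* For independent $x,y\sim\psi_i$, we have $\Pr[x+y\notin E]<1/16$. Let
$$A=\big\{x\in\operatorname{supp}\psi_i:\ \Pr_y[x+y\notin E]\le1/4\big\}.$$
Markov's inequality gives $\psi_i(A)\ge3/4$, so $|A|\ge3k_i/4$.

Fix $x,x'\in A$. The set of $y$ with both $x+y\in E$ and $x'+y\in E$ has mass at least $1/2$, so it has at least $k_i/2$ elements. Every element of $A-A$ thus has at least $k_i/2$ representations as a difference of two elements of $E$. Consequently,
$$|A-A|\le2|E|^2/k_i\le512\theta^2k_i\le H|A|,\qquad H:=700\theta^2 .$$

*Step 3: slow growth of sumsets.* Write $nA$ for the $n$-fold sumset of $A$. Choose a maximal set $X\subseteq2A-A$ such that the translates $x+A$, for $x\in X$, are disjoint. These translates lie in $3A-A$, so Lemma 6 gives $|X|\le H^4$.

Maximality gives $2A-A\subseteq X+A-A$. By induction, $nA-A\subseteq(n-1)X+A-A$. Since $|(n-1)X|\le n^{|X|}$, we obtain
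$$|nA|\le Yk_i,\qquad Y:=512\theta^2n^{H^4}.$$
Take $n=M^3$. Then $\ln Y=O(M^{2/5}\ln M)=o(\sqrt{\ln T})$. Because $k_i\le Mk\le MTe^{-\sqrt{\ln T}}$, we have $Yk_i\le p/2$ for large $T$.

*Step 4: a Fourier coefficient of modulus close to one.* One of the $2^i$ covering intervals meets $A$ in a set of $\psi_i$-mass at least $2^{-20}$. Let $\chi$ be $\psi_i$ conditioned on that set. Then $\chi$ is admissible and $\chi\le2^{20}\psi_i$, so
$$\sum_\omega|\hat\chi(\omega)|^2=p\|\chi\|_2^2\le2^{20}p/k_i .$$
The reduction of $\chi^{*n}$ modulo $p$ has at most $Yk_i$ atoms. Parseval's identity and Cauchy–Schwarz give
$$\sum_\omega|\hat\chi(\omega)|^{2n}\ge\frac p{Yk_i}\ge2 .$$
Let $q\ne0$ maximize $|\hat\chi(q)|$, and call the maximum $\rho$. Removing the term $\omega=0$, which equals one, we find
$$\rho^{2n-2}\,\frac{2^{20}p}{k_i}\ge\frac p{2Yk_i}.$$
For large $T$, it follows that
$$1-\rho\le\ln\frac1\rho\le\frac{\ln(2^{21}Y)}{2n-2}\le\frac1{4M^2}.$$

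*Step 5: concentration on a progression.* Write $\hat\chi(q)=\rho e^{2\pi\mathrm i\beta}$, and let $\gamma_j$ be the distance from $qj/p-\beta$ to $\mathbb Z$. Since $1-\cos(2\pi\gamma)\ge8\gamma^2$ on $[0,1/2]$, we have $8\sum_j\chi_j\gamma_j^2\le1-\rho$. By Markov's inequality, the set $\{j:\gamma_j\le1/(4M)\}$ has $\chi$-mass at least $1/2$.

Let $\psi$ be $\chi$ conditioned on this set. Then $q\cdot\operatorname{supp}\psi$ lies in at most $p/(2M)+1\le p/M$ consecutive residues. Moreover,
$$\psi\le2^{21}c_i\,\phi^{*2^i},\qquad\|\psi\|_2^2\le2^{21}/k_i\le2^{23}/k .$$
Lemma 3(b) completes the proof. ∎

## D Omitted Proofs for Section 3.3

All lower bounds use the following problem. Features and labels lie in $\{\pm1\}$, with $\Pr[x=y\mid y]=(1+\sigma)/2$, and $f_0(x)=x$. The confusion matrix has singular values $1$ and $\sigma$. The models are $w\in[-1,1]$, the loss is $(1-yw)/2$, and each round supplies one sample.

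Write $\mu_t=\big(\frac{1+b_t}2,\frac{1-b_t}2\big)$ with $|b_t|\le1$. The observation in round $t$ has mean $\sigma b_t$. For $w=(w_1,\dots,w_T)$ and any vector $\phi$ on $\mathbb Z_T$ that sums to one,
$$\mathrm{Reg}_T=\tfrac12\big(\|b\|_1-\langle b,w\rangle\big),\qquad V_T(\phi)=\|b-\phi*b\|_1 .$$

For a random sequence $b$, let $\mathbb P$ be the joint law of the randomness defining $b$, the observations and the learner's randomness. Let $\mathbb Q$ be the law obtained by replacing the observations with independent fair signs. Bounding each KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\sigma^2\,\mathbb E\|b\|_2^2. \tag{7}$$

### D.1 Proof of Theorem 2

**Lower bound.** Let $\lambda=\min\{\mathfrak R,T/\sqrt{\ln T}\}$ and $m=|\Lambda(\lambda)|$, so that $m\ge\sigma^2\lambda^2/T$. The set $\Lambda(\lambda)$ is symmetric. The real sequences with spectrum in it therefore have an orthonormal basis $f_1,\dots,f_m$, and $\sum_lf_l(t)^2=m/T$ for every $t$.

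Draw independent fair signs $\zeta_l$ and set
$$b^\circ=\tau\sum_l\zeta_lf_l,\qquad\tau=\frac\lambda{4\sqrt{mT}}\le\frac1{4\sigma}.$$
Then $\|b^\circ\|_2=\lambda/(4\sqrt T)$. By Parseval's identity, every $i$ satisfies
$$\|b^\circ-\phi^i*b^\circ\|_1\le\sqrt T\,(V_i/\lambda)\|b^\circ\|_2\le V_i .$$
Put $b=b^\circ$ if $\|b^\circ\|_\infty\le1$, and $b=0$ otherwise. The resulting prior sequence always belongs to $\mathcal M$.

Each $b_t^\circ$ is a Rademacher sum with standard deviation $\lambda/(4T)\le1/(4\sqrt{\ln T})$. Hoeffding's inequality and a union bound give $\Pr[b\ne b^\circ]\le2T^{-7}$. Since $\|b^\circ\|_1\le\lambda/4$, we get $\mathbb E\|b-b^\circ\|_1\le\lambda T^{-7}/2$. Lemma 8(a) gives $\mathbb E\|b^\circ\|_1\ge\lambda/(4\sqrt2)$.

Under $\mathbb Q$, the vector $w$ is independent of $\zeta$, and $\sum_l\langle f_l,w\rangle^2\le T$. Hence $\mathbb E_{\mathbb Q}e^{\eta\langle b^\circ,w\rangle}\le e^{\eta^2\tau^2T/2}$ for all $\eta>0$. Apply Lemma 8(b), use (7), and optimize $\eta$ to obtain
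$$\mathbb E_{\mathbb P}\langle b^\circ,w\rangle\le\sqrt{2\tau^2T\cdot\frac{\sigma^2\lambda^2}{16T}}\le\frac\lambda{8\sqrt2}.$$
Combining these estimates,
$$\mathbb E[\mathrm{Reg}_T]\ge\frac\lambda{16\sqrt2}-\frac{\lambda T^{-7}}2\ge\frac\lambda{25}.$$
Some realization of $b$ has expected regret at least this average.

**Upper bounds.** Let $\lambda=2\mathfrak R$, so that $T|\Lambda(\lambda)|<\sigma^2\lambda^2$. With $a_i=\lambda/V_i$ and a positive integer $n$, define the following filters on $\mathbb Z_T$:
$$\rho^i=\sum_{s\ge0}\frac{a_i^s}{(1+a_i)^{s+1}}(\phi^i)^{*s},\qquad\rho=(\rho^1*\dots*\rho^J)^{*n}.$$
The geometric weights defining $\rho^i$ have mean $a_i$. By (5), every sequence in $\mathcal M$ has $V_T(\rho)\le nJ\lambda$.

We have $\tilde\rho^i=1/(1+a_i(1-\tilde\phi^i))$ and $\operatorname{Re}(1-\tilde\phi^i)\ge0$. Hence $|\tilde\rho^i|^{-2}\ge1+a_i^2|1-\tilde\phi^i|^2$. For every integer $l\ge0$, this implies
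$$|\tilde\rho(\omega)|^2\le(1+4^l)^{-n}\le2^{-(l+1)n}\qquad\text{for }\omega\notin\Lambda(2^{-l}\lambda). \tag{8}$$

For part 2, take $n=\lceil\log_2T\rceil$. Then (8) with $l=0$ gives
$$T\|\rho\|_2^2=\sum_\omega|\tilde\rho(\omega)|^2\le|\Lambda(\lambda)|+1\le2|\Lambda(\lambda)| .$$
Thus $T\|\rho\|_2\le\sqrt2\,\sigma\lambda$. Part 1 of Theorem 1 gives the claim, since $D\sigma=\sqrt KG\Gamma$.

For part 3, each $\tilde\phi^i$ is a character of $\mathbb Z_T$. On $\Lambda(2^{-l}\lambda)$, its values lie in an arc of length at most $\pi2^lV_i/\lambda$. Split this arc into $2^{l+2}$ pieces of length at most $V_i/\lambda$. Two frequencies that fall in the same piece for every $i$ differ by an element of $\Lambda(\lambda)$. Therefore
$$|\Lambda(2^{-l}\lambda)|\le2^{(l+2)J}|\Lambda(\lambda)| .$$
Take $n=3J$ and sum (8) over the sets $\Lambda(2^{-l-1}\lambda)\setminus\Lambda(2^{-l}\lambda)$. This gives
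$$T\|\rho\|_2^2\le|\Lambda(\lambda)|\Big(1+\sum_{l\ge0}2^{(l+3)J-3J(l+1)}\Big)\le3|\Lambda(\lambda)| .$$
So $V_T(\rho)\le3J^2\lambda$ and $T\|\rho\|_2\le\sqrt3\,\sigma\lambda$, and (2) proves part 3. ∎

### D.2 Proof of Theorem 3

**Part 1.** Let $T=n^5$ and $L=n^2$ for an integer $n\ge2$, and put $a=\frac14\sqrt{L/T}$. Draw independent fair signs $(\zeta_j)_{j\in\mathbb Z_L}$. Set $b=r+\nu$, where
$$r_t=\tfrac12\mathbf 1\{L\mid t\},\qquad\nu_t=a\,\zeta_{t\bmod L}.$$

Suppose $L\nmid t$. Flipping $\zeta_{t\bmod L}$ changes the law of the observations by a KL divergence of
$$\frac TL\,a\ln\frac{1+a}{1-a}\le\frac{4a^2T}L=\frac14 .$$
Pinsker's inequality gives $\mathbb E[\zeta_{t\bmod L}\,w_t]\le1/2$, so this round costs at least $a/4$ in expectation. The expected regret is therefore $\Omega(aT)=\Omega(T^{7/10})$.

Now define
$$\chi=\frac{2L}T\,\nu,\qquad s=\sum_{j\in\mathbb Z_T}\chi_j=2a\sum_{j\in\mathbb Z_L}\zeta_j,\qquad\phi_j=\chi_j+\frac{1-s}T .$$
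The vector $\phi$ sums to one. We have $\chi*r=\nu$, and the time average of $b$ is $(1+s)/(2L)$. Hence
$$(b-\phi*b)_t=r_t-2a^2\sum_{j\in\mathbb Z_L}\zeta_j\zeta_{t-j}-\frac{1-s^2}{2L}.$$
Direct calculation gives $\mathbb E\big(\sum_j\zeta_j\zeta_{t-j}\big)^2\le2L+4$ and $\mathbb Es^2=4a^2L\le1$. It follows that
$$\mathbb E V_T(\phi)=O(T/L+L^{3/2})=O(T^{3/5}).$$
Finally, $T\|\phi\|_2\le\frac12L^{3/2}+|1-s|\sqrt T$, whose expectation is also $O(T^{3/5})$.

**Part 2.** Let $T$ be a large prime and $a=\sqrt{(\ln T)/T}$. Draw $\omega$ uniformly from the nonzero residues modulo $T$, and set $b_t=a\cos(2\pi\omega t/T)$. Then $\|b\|_2^2=\frac12\ln T$ and $\|b\|_1\ge aT/2$.

Consider the event $\mathcal E=\{\langle b,w\rangle\ge aT/4\}$. Under $\mathbb Q$, the vector $w$ is independent of $\omega$, so Parseval's identity gives $\mathbb E_{\mathbb Q}\langle b,w\rangle^2\le2a^2T$. Thus $\mathbb Q(\mathcal E)\le32/T$. By (7) and Lemma 8(c), for large $T$,
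$$\mathbb P(\mathcal E)\le\frac{\frac12\ln T+\ln2}{\ln(T/32)}\le\frac23 .$$
Outside $\mathcal E$, the regret is at least $aT/8$. Its expectation is therefore $\Omega(\sqrt{T\ln T})$.

Let $\phi$ be uniform on $\{\omega^{-1}i:|i|\le n\}\subset\mathbb Z_T$, where $n=\lfloor T/(4\ln^{1/5}T)\rfloor$. By symmetry, $\phi*b=\tilde\phi(\omega)b$, and $1-\tilde\phi(\omega)=O(n^2/T^2)$. Both $V_T(\phi)$ and $T\|\phi\|_2$ are then $O(\sqrt T\ln^{1/10}T)$. ∎

## E Technical Lemmas

**Lemma 6 (Plünnecke–Ruzsa inequality; see [17, Chapter 6]).** *If a finite nonempty set $A\subset\mathbb Z$ satisfies $|A-A|\le H|A|$, then $|A+A+A-A|\le H^4|A|$.*

**Lemma 7 (Large sieve [19]).** *Let $F(x)=\sum_{n\in I}a_ne^{2\pi\mathrm inx}$ for an integer interval $I$. If the points $x_1,\dots,x_r$ are pairwise at distance at least $\gamma$ modulo one, then*
$$\sum_{j=1}^r|F(x_j)|^2\le(|I|+1/\gamma)\sum_{n\in I}|a_n|^2 .$$

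**Lemma 8 (Standard probability inequalities).**

- *(a) Khintchine's inequality [20]: for independent fair signs $\zeta_l$ and real numbers $a_l$, we have $\mathbb E|\sum_la_l\zeta_l|\ge\|a\|_2/\sqrt2$.*
- *(b) The Donsker–Varadhan inequality: for bounded $X$, we have $\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^X$.*
- *(c) Fano's inequality: for every event $\mathcal E$, we have $\mathbb P(\mathcal E)\ln\frac1{\mathbb Q(\mathcal E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2$.*
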